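# Wasserstein Tube MPC with Tractable Constraint Tightening: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tube model predictive control (MPC) for linear systems with compactly supported noise and a joint, distributionally robust CVaR constraint, enforced conditionally on the measured state. Wasserstein Tube MPC (WT-MPC) keeps this constraint recursively feasible through sets defined by Pontryagin differences, and replaces these sets by a finite convex program. We determine how well tractable schemes can approximate them. We show that: (1) the published convex program describes, in general, only a subset of these sets; (2) if the one-step ambiguity set contains a zero-mean distribution, this subset contains everything that the exact sets admit when the noise is doubled; (3) for any fixed $\delta\in(0,1)$, risk level $\gamma\le 1/2$ and radius $\varepsilon\le\gamma\delta/16$, replacing the factor $2$ by $2-\delta$ requires, in the worst case over plants of dimension $d$, linear or second-order cone programs of size $\exp(d^{\Omega(1)})$ and semidefinite programs of size $d^{\Omega(\log d)}$; and (4) for the same parameters, attaining the factor $2-\delta$ is NP-hard. The size bounds need no complexity assumption. All lower bounds hold at the second prediction step, with box-bounded noise, and for every feedback parametrization.

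## I. Introduction

An MPC scheme solves a constrained planning problem at every sampling instant. This problem has to be small enough to be solved online, and it has to stay feasible as the noise unfolds. For linear systems with bounded noise, Robust Tube MPC (RT-MPC) [2] meets both requirements by backing off from each constraint by the largest possible effect of the noise.

Stochastic tube schemes back off less by tolerating a prescribed risk. To bound this risk given the measured state, they follow a rule from [3] (see also [4]). Noise that will have been observed when a constraint is enforced is treated in the worst case, and only the remaining noise is treated statistically. For a single affine constraint, the two back-offs add up and can be computed offline. Indirect feedback [5], [6] avoids the worst-case part, but bounds the risk given the initial state only.

WT-MPC [1] applies this rule to a *joint* constraint, namely the conditional value-at-risk (CVaR) of a maximum of affine functions, taken in the worst case over a Wasserstein ball [7]. Its nominal constraint sets are intersections of Pontryagin differences. According to [1, Remark 6], these are obtained by adding precomputed offsets to the convex reformulation of the CVaR constraint. However, that step exchanges two quantifiers: it fixes the auxiliary variables before the worst-case noise is chosen.

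Such exchanges are familiar in robust optimization. For sums of maxima of affine functions, they are conservative [8], and exact evaluation is NP-hard [9]. The related problem of zonotope containment is coNP-complete [10]. On the positive side, static solutions lose at most a factor of two in certain two-stage stochastic programs with symmetric uncertainty [11]. These results do not say how much is lost in the tube problem, or whether decision rules or semidefinite relaxations could lose less. NP-hardness alone would not settle the matter either, since a control engineer may accept an expensive offline design if the online problem is small.

In this paper, we answer both questions, measuring conservatism by the factor by which the noise must be inflated for the exact sets to become as restrictive as the approximate ones. We show that:

- the tightening of [1, Remark 6] is not exact, but it is recursively feasible and, under a centering assumption, loses at most a factor of $2$;
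- for fixed $\gamma\le1/2$ and a small constant radius, no linear, second-order cone or semidefinite formulation of polynomial size attains a factor $2-\delta$, however much offline computation is spent on it; and
- for the same parameters, no algorithm attains $2-\delta$ in polynomial time unless P = NP, or in time $\exp(d^{1-c})$, $c>0$, unless the Exponential Time Hypothesis (ETH) fails.

We are not aware of an earlier approximation threshold for recursively feasible tightening. Our construction is a plant with dead time whose safe inputs encode a projection game. Its analysis uses Fourier decoding in the manner of [12], together with the results of [13]–[18], which we state in Appendix E.

### A. Mathematical Preliminaries and Notation

We write $[i:N]=\{i,\dots,N\}$. Minkowski sums and Pontryagin differences are denoted by $\oplus$ and $\ominus$, support functions by $h_{\mathcal D}(a)=\max_{\xi\in\mathcal D}a^\top\xi$, and pseudoinverses by $\dagger$. Without a distribution as subscript, $\mathbb E$ is a uniform average over a finite set. For $\gamma\in(0,1)$,

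$$
\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(X)=\inf_{\tau\in\mathbb R}\ \tau+\tfrac1\gamma\,\mathbb E_{\mathbb Q}[\max\{0,X-\tau\}].\tag{1}
$$

This functional is monotone and positively homogeneous. By (1), it is at least the conditional mean of $X$ on any event of probability at least $\gamma$.

**Definition 1.** A *formulation* of $\mathcal S\subseteq\mathbb R^d$ is a description

$$
\mathcal S=\{z:\ \exists\zeta,\ \mathcal A_0(z,\zeta)=0,\ \mathcal A(z,\zeta)\in\mathcal K\},
$$

with affine maps $\mathcal A_0,\mathcal A$. It is *elementary of size $\kappa$* if $\mathcal K$ is a product of $\kappa$ closed convex cones of dimension at most three. It is *semidefinite of size $\kappa$* if $\mathcal K$ is the cone of positive semidefinite $\kappa\times\kappa$ matrices.

Elementary formulations cover linear, exponential cone and second-order cone programs, since a second-order cone of dimension $k$ can be written with at most $k$ elementary cones. The coefficients are arbitrary reals, and variables and equalities are not counted.

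## II. Recursively Feasible Constraint Tightening

As in [1], the system is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t+c_t,
$$

with $x_t\in\mathbb R^d$ and $A_K:=A+BK$ Schur stable. The noise takes values in a compact polyhedron $\mathcal W=\{w:Fw\le g\}$ containing the origin. The state constraint set is $\mathcal X=\{x:\ell(x)\le0\}$, where

$$
\ell(x):=\max_{j\in[1:J]}\ a_j^\top x+b_j .
$$

### A. Exact Nominal Constraint Sets

Let $\mathbf D_{p-1}=[\,I\ \ A_K\ \cdots\ A_K^{p-1}\,]$. After $p$ steps, the prediction error lies in $\mathcal E_p=\mathbf D_{p-1}\mathcal W^p$. Multiplying $n$ sample trajectories of the noise by $\mathbf D_{p-1}$ gives the error samples $\widehat e_p^{(1)},\dots,\widehat e_p^{(n)}$. The Wasserstein tube $\mathbb B_p$ consists of the distributions on $\mathcal E_p$ within type-1 Wasserstein distance $\varepsilon$ of their empirical distribution, for the transportation cost $\|\mathbf D_{p-1}^\dagger(e-e')\|_2$. We abbreviate

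$$
\rho_p[f(e)]:=\sup_{\mathbb Q\in\mathbb B_p}\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(f(e)),\qquad
\mathcal D_{p,k}:=\bigoplus_{r=p}^{k-1}A_K^r\mathcal W,
$$

with $\mathcal D_{k,k}=\{0\}$. The distributionally robust CVaR constraint on the nominal state is

$$
\Gamma_p:=\{z:\rho_p[\ell(z+e)]\le0\}.
$$

For a *noise level* $\theta>0$ and $1\le p\le k$, define

$$
\mathcal Z_{p,k}(\theta):=\Big\{z:\ \max_{\xi\in\mathcal D_{p,k}}\rho_p[\ell(z+\theta\xi+\theta e)]\le0\Big\},\qquad
\mathcal Z_k(\theta):=\bigcap_{p=1}^k\mathcal Z_{p,k}(\theta).\tag{2}
$$

Thus $\mathcal Z_{p,k}(1)=\Gamma_p\ominus\mathcal D_{p,k}$, and $\mathcal Z_k(1)$ is the nominal constraint set of [1, Section III]. Level $\theta$ corresponds to multiplying $\mathcal W$, the samples and $\varepsilon$ by $\theta$. For this scaling to be meaningful, we center the noise.

**Assumption 1.** $\mathbb B_1$ contains a distribution with zero mean.

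This holds if the samples are centered, or if the true noise has zero mean and belongs to $\mathbb B_1$. It implies $\ell\le0$ on $\mathcal Z_k(\theta)$. By convexity of $\ell$, the sets $\mathcal Z_k(\theta)$ then shrink as $\theta$ grows.

Together with a suitable terminal set, the guarantees of [1] use only two properties of the nominal constraint sets $\mathcal S_k$:

$$
\mathcal S_1\subseteq\Gamma_1,\qquad \mathcal S_{k+1}\oplus A_K^k\mathcal W\subseteq\mathcal S_k.\tag{3}
$$

The first bounds the risk of the next state given the current one, and the second gives recursive feasibility. Iterating (3) yields $\mathcal S_k\subseteq\mathcal Z_{1,k}(1)$, which motivates the following definition.

**Definition 2.** A set $\mathcal S$ is a *$\theta$-approximation at step $k$* if

$$
\mathcal Z_k(\theta)\subseteq\mathcal S\subseteq\mathcal Z_{1,k}(1).
$$

In words, $\mathcal S$ is safe for the actual noise, and it admits every point that exact WT-MPC would admit for noise $\theta$ times larger.

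### B. A Tractable Tightening Within a Factor of Two

The constraints displayed in [1, Remark 6] replace each $b_j$ by $b_j+h_{\mathcal D_{p,k}}(a_j)$ in the reformulation of $\Gamma_p$. They therefore describe

$$
\widetilde{\mathcal Z}_{p,k}:=\Big\{z:\ \rho_p\Big[\max_{\xi\in\mathcal D_{p,k}}\ell(z+\xi+e)\Big]\le0\Big\},\qquad
\widetilde{\mathcal Z}_k:=\bigcap_{p=1}^k\widetilde{\mathcal Z}_{p,k}.\tag{4}
$$

In (2), one value of $\xi$ has to serve all realizations of $e$. In (4), $\xi$ may depend on $e$, as if past noise could anticipate future noise. Section IV shows that the sets differ already for a scalar system. The next proposition bounds the difference.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) For $1\le p\le k$,*

$$
\mathcal Z_{1,k}(2)\cap\mathcal Z_{p,k}(2)\ \subseteq\ \widetilde{\mathcal Z}_{p,k}\ \subseteq\ \mathcal Z_{p,k}(1).
$$

*In particular, $\widetilde{\mathcal Z}_k$ is a $2$-approximation at step $k$.*

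*(ii) The sequences $(\widetilde{\mathcal Z}_k)_k$ and $(\widetilde{\mathcal Z}_{1,k})_k$ satisfy (3).*

*(iii) $\widetilde{\mathcal Z}_k$ has a second-order cone formulation whose numbers of variables and constraints are polynomial in $k,n,J,d$ and the number of rows of $F$.*

*Proof.* See Appendix A. ∎

**Remark 1.** By (ii), the recursive feasibility proof of [1] applies to $\widetilde{\mathcal Z}_k$, provided that the terminal set lies in $\widetilde{\mathcal Z}_N$, where $N$ is the horizon. The case $p=1$ of (i) shows that the factor $2$ also holds against the largest sets $\mathcal Z_{1,k}$ compatible with (3).

## III. Limits of Tractable Tightening

Throughout this section, we fix

$$
\gamma\in(0,\tfrac12],\qquad \delta\in(0,1),\qquad 0\le\varepsilon\le\gamma\delta/16.\tag{5}
$$

### A. A Plant with Dead Time

The idea of the construction is as follows. Each sample raises one group of outputs by one unit, and the previous disturbance can raise an output by at most one more unit. If a single previous disturbance raises an output in every group, the necessary back-off is two. If every previous disturbance has little effect on most groups, it is close to one. We arrange for these two cases to be hard to tell apart.

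**Definition 3.** A *projection game* consists of:

- a bipartite graph with vertex classes $L,V$, edge set $E$, and no isolated vertices in $L$;
- finite label sets $\Sigma$ and $\Omega$, with $|\Omega|$ a power of two; and
- a map $\pi_i:\Sigma\to\Omega$ for each edge $i=(l_i,v_i)$.

A *labeling* is a pair $(\boldsymbol\sigma,\boldsymbol\omega)\in\Sigma^L\times\Omega^V$. It is *consistent* if $\pi_i(\sigma_{l_i})=\omega_{v_i}$ for every edge $i$. Given a set $R\subseteq L\times\Sigma$ of allowed pairs, $\mathrm{val}_R(\boldsymbol\sigma,\boldsymbol\omega)$ is the fraction of edges for which this equality holds and $(l_i,\sigma_{l_i})\in R$. Its maximum over all labelings is $\mathrm{val}(R)$.

Fix a projection game. Let $H$ be a Hadamard matrix indexed by $\Omega$, so that its entries are $\pm1$ and $HH^\top=|\Omega|I$, and let $\bar H=H/|\Omega|$. For $\phi=(\phi_v)_{v\in V}$ with $\phi_v\in\mathbb R^\Omega$, define the matrix $M$ by

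$$
(M\phi)_{(l,\sigma)}:=\mathbb E_{i:\,l_i=l}\ (\bar H\phi_{v_i})_{\pi_i(\sigma)},\qquad (l,\sigma)\in L\times\Sigma.
$$

Every row of $M$ has $\ell_1$-norm at most one. The plant has state $x=(y,q,\phi)$, with $y,q\in\mathbb R^{L\times\Sigma}$, and is given by

$$
\begin{aligned}
&y_{t+1}=q_t+M\phi_t+w_t^y,\qquad q_{t+1}=u_t,\qquad \phi_{t+1}=w_t^\phi,\\
&\mathcal W=\{(w^y,0,w^\phi):\ \|w^y\|_\infty\le1,\ \|w^\phi\|_\infty\le1\},\qquad \ell(x)=\max_j y_j-4 .
\end{aligned}\tag{6}
$$

Here $J=|L||\Sigma|$ and $d=2J+|V||\Omega|$. Since $A^2=0$, we take $K=0$.

Each edge $i$ contributes the two noise samples $\pm(\mathbf 1_{\{l_i\}\times\Sigma},0,0)$, where $\mathbf 1_{\mathcal I}$ is the indicator vector of $\mathcal I$. Hence $n=2|E|$, and Assumption 1 holds. The sample trajectories repeat each sample in time. As $A$ maps every sample to zero, the error samples equal the noise samples for every $p$.

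The plant does not depend on $R$. We encode $R$ in the nominal state

$$
z^R:=\big(\tfrac\delta2\mathbf 1+2\cdot\mathbf 1_R,\ 0,\ 0\big),
$$

and we write $\mathbf 1_y:=(\mathbf 1,0,0)$.

**Proposition 2.** *Let (5) hold, and consider the plant (6).*

*(i) If $\mathrm{val}(R)\le(\gamma\delta/4)^2$, then for all $\theta\in(0,2-\delta]$,*

$$
z^R+(2-\delta-\theta)\mathbf 1_y\in\mathcal Z_2(\theta).
$$

*In particular, $z^R\in\mathcal Z_2(2-\delta)$.*

*(ii) For every consistent labeling $(\boldsymbol\sigma,\boldsymbol\omega)$, the affine function*

$$
\psi_{\boldsymbol\sigma}(y,q,\phi):=1-\tfrac12\,\mathbb E_{i\in E}\ y_{(l_i,\sigma_{l_i})}
$$

*is nonnegative on $\mathcal Z_{1,2}(1)$, and for every $R$,*

$$
\psi_{\boldsymbol\sigma}(z^R)=1-\tfrac\delta4-\mathrm{val}_R(\boldsymbol\sigma,\boldsymbol\omega).
$$

*Proof.* See Appendix B. ∎

**Remark 2.** The fixed gain $K$ is no restriction for this plant. Under any control law, the $y$-block of $Ax_{t+1}+Bu_{t+1}$ equals $u_t+Mw_t^\phi$. The conditional risk constraint $Ax_{t+1}+Bu_{t+1}\in\Gamma_1$ therefore holds for every $w_t\in\mathcal W$ if and only if $(u_t,0,0)\in\mathcal Z_{1,2}(1)$. Consequently, the bounds below apply to the set of inputs permitted by any scheme whose constraints certify this guarantee, including schemes with disturbance feedback or nonlinear policies.

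### B. Size of the Online Problem

Our main result shows that the factor in Proposition 1 cannot be lowered by any conic reformulation of polynomial size.

**Theorem 3.** *Let (5) hold. There is $c>0$, depending only on $\gamma$ and $\delta$, with the following properties.*

*(i) There are plants (6) of arbitrarily large dimension $d$, with $J,n\le d$, for which every elementary formulation of a $(2-\delta)$-approximation at step $2$ has size at least $\exp(d^c)$.*

*(ii) There are plants (6) of arbitrarily large dimension $d$, with $J,n\le d$, for which every semidefinite formulation of a $(2-\delta)$-approximation at step $2$ has size at least $d^{\,c\log d}$.*

*Proof.* See Appendix C. ∎

The proof evaluates the inequalities of Proposition 2(ii) at the points of Proposition 2(i), and finds a matrix of large nonnegative and semidefinite rank. The entries of this matrix are computed by reading tables at given pointers. We let the past noise choose the pointers and the nominal state store the tables. This keeps the number of outputs polynomial in the table length while the risk level stays constant.

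**Remark 3.** The theorem also limits the guaranteed advantage over RT-MPC. The proof shows that every subset of $\mathcal Z_{1,2}(1)$ with a smaller formulation omits some $z^R$ with $\mathrm{val}(R)\le(\gamma\delta/4)^2$. This point is almost robustly feasible, since $z^R-\frac\delta2\mathbf 1_y\in\mathcal X\ominus\mathcal E_2$. Yet, by Proposition 2(i), exact WT-MPC admits even $z^R+(1-\delta)\mathbf 1_y$. Exact WT-MPC thus saves almost one of the two units of robust back-off, and the small formulation misses a point that needs a saving of only $\delta/2$.

### C. Running Time

We next consider arbitrary algorithms. ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [24].

**Theorem 4.** *Fix rational parameters satisfying (5). Suppose that an algorithm receives a plant (6) and a rational point $z$, accepts whenever $z\in\mathcal Z_2(2-\delta)$, and rejects whenever $z\notin\mathcal Z_{1,2}(1)$.*

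*(i) If it runs in polynomial time, then P = NP.*

*(ii) If, for some $c>0$, it runs in time $\exp(d^{1-c})$ times a polynomial in the input length, then ETH fails.*

*Proof.* See Appendix D. ∎

**Remark 4.** Since $\Gamma_p$ is convex, $\mathcal Z_{p,k}(1)$ is the intersection of the sets $\Gamma_p-\xi$ over the vertices $\xi$ of $\mathcal D_{p,k}$. This exact formulation has polynomial size when $d$ is fixed. For the plants (6), it has at most $2^d$ blocks. Hence, under ETH, any fixed improvement on the factor $2$ costs almost as much as exact enumeration.

**Remark 5.** The proof of Proposition 2(ii) uses only the empirical CVaR at level $1/2$. Theorems 3 and 4 therefore remain true if the outer set $\mathcal Z_{1,2}(1)$ is replaced by the larger set obtained with $\gamma=1/2$ and $\varepsilon=0$. Relaxing the risk level and the radius in this way does not remove the barrier.

## IV. A Scalar Example

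Let $d=1$, $A_K=1/2$, $\mathcal W=[-1,1]$, $\ell(x)=|x|-5/4$, $\gamma=1/5$ and $\varepsilon=0$. Take ten samples: $1$, $-1$ and eight zeros. The CVaR is then the mean of the two largest values, so

$$
\rho_1\big[|z+e|\big]=\tfrac12\big(1+|z|+\max\{1-|z|,|z|\}\big)=\max\{1,\ |z|+\tfrac12\}.
$$

Hence $\Gamma_1=[-\frac34,\frac34]$. Since $\mathcal D_{1,2}=[-\frac12,\frac12]$, we obtain

$$
\Gamma_1\ominus\mathcal D_{1,2}=[-\tfrac14,\tfrac14].
$$

In contrast, (4) requires $\max\{1,|z|+\frac12\}+\frac12\le\frac54$, which no $z$ satisfies. Thus $\widetilde{\mathcal Z}_{1,2}$ is empty, and the equivalence asserted in [1, Remark 6] fails.

The exact set $\mathcal Z_{1,2}(\theta)$ is nonempty up to $\theta=5/4$. Both (4) and the robust tightening are nonempty only up to noise level $5/6$. The loss is a factor of $3/2$.

## V. Future Work

Our lower bounds concern worst-case families of growing dimension and risk guarantees conditioned on the measured state. They do not apply to separate constraints for each facet, since (2) and (4) coincide when $J=1$. Identifying further classes of plants with a factor below two is a natural next step.

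The semidefinite bound in Theorem 3 is only quasi-polynomial. Exponential semidefinite lower bounds for combinatorial problems have recently appeared [19], [20], and [19] strengthens the rank bound of [18] that we use. Step 3 of Appendix C transfers any improved bound for the same matrix, but we do not claim such an improvement here. We also leave open whether the exponent $c$ in Theorem 3(i) can be chosen independently of $\delta$ and $\gamma$.

## Appendix

### A. Proof of Proposition 1

Write $h_{p,k}:=h_{\mathcal D_{p,k}}$, so that

$$
\max_{\xi\in\mathcal D_{p,k}}\ell(x+\xi)=\max_j\ a_j^\top x+b_j+h_{p,k}(a_j).
$$

**Part (i).** The second inclusion follows from monotonicity of $\rho_p$. For the first, let $z\in\mathcal Z_{1,k}(2)\cap\mathcal Z_{p,k}(2)$. CVaR dominates the mean, so the distribution of Assumption 1 gives

$$
a_j^\top(z+2\xi)+b_j\le0\qquad\text{for all } j \text{ and all }\xi\in\mathcal D_{1,k}.
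$$

Since $0\in\mathcal W$, we have $\mathcal D_{p,k}\subseteq\mathcal D_{1,k}$, and hence $a_j^\top z+b_j+2h_{p,k}(a_j)\le0$. Therefore, for all $j$ and $e$,

$$
\begin{aligned}
a_j^\top(z+e)+b_j+h_{p,k}(a_j)
&=\tfrac12\big(a_j^\top(z+2e)+b_j\big)+\tfrac12\big(a_j^\top z+b_j+2h_{p,k}(a_j)\big)\\
&\le\tfrac12\,\ell(z+2e).
\end{aligned}
$$

Taking $\xi=0$ in the definition of $\mathcal Z_{p,k}(2)$ gives $\rho_p[\ell(z+2e)]\le0$. Maximizing the last display over $j$ and applying $\rho_p$ shows that $z\in\widetilde{\mathcal Z}_{p,k}$.

**Part (ii).** We have $\widetilde{\mathcal Z}_1=\widetilde{\mathcal Z}_{1,1}=\Gamma_1$. For $w\in\mathcal W$ and $p\le k$,

$$
a_j^\top A_K^kw+h_{p,k}(a_j)\le h_{p,k+1}(a_j).
$$

Thus $\widetilde{\mathcal Z}_{p,k+1}\oplus A_K^k\mathcal W\subseteq\widetilde{\mathcal Z}_{p,k}$. Taking $p=1$, or intersecting over $p\le k$, gives (3).

**Part (iii).** We use the duality result of [7], in the form [1, Proposition 2], with the shifted offsets. It states that $z\in\widetilde{\mathcal Z}_{p,k}$ if and only if there are $\tau$, $\lambda\ge0$, $s_i$ and $\nu_{ij}\in\mathbb R^d$ such that, for all $i\in[1:n]$ and $j\in[1:J]$,

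$$
\begin{aligned}
&\lambda\varepsilon n+\textstyle\sum_{i'} s_{i'}\le0,\qquad \tau\le s_i,\qquad \|\mathbf D_{p-1}^\top\nu_{ij}\|_2\le\lambda,\\
&\tau+\tfrac1\gamma\big(a_j^\top z+b_j+h_{p,k}(a_j)-\tau\big)+\nu_{ij}^\top\widehat e_p^{(i)}+h_{\mathcal E_p}(a_j/\gamma-\nu_{ij})\le s_i .
\end{aligned}
$$

In the notation of [1], we have substituted $\nu_{ij}=\alpha_j-F_p^\top\zeta_{ij}$ and minimized over $\zeta_{ij}$ for fixed $\nu_{ij}$. The facets of $\mathcal E_p$ need not be listed, because linear programming duality gives

$$
h_{\mathcal E_p}(a)=\sum_{r=0}^{p-1}\min\big\{g^\top\zeta_r:\ F^\top\zeta_r=(A_K^r)^\top a,\ \zeta_r\ge0\big\}.
$$

Inserting this expression and intersecting over $p$ yields the formulation. ∎

### B. Proof of Proposition 2

**Step 1: Decoding a disturbance.** Fix $\phi$ with $\|\phi\|_\infty\le1$, and set

$$
G(l):=\max\Big(\{0\}\cup\{(M\phi)_{(l,\sigma)}:\ (l,\sigma)\in R\}\Big).
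$$

We claim that

$$
\mathbb E_{i\in E}\,G(l_i)\le\sqrt{\mathrm{val}(R)}.\tag{7}
$$

If $G(l)>0$, let $\sigma_l$ attain the maximum. Otherwise choose $\sigma_l$ arbitrarily. Since $\|\bar H\phi_v\|_2^2=\|\phi_v\|_2^2/|\Omega|\le1$, we can draw $\omega_v$ at random so that each label $\omega$ has probability at least $(\bar H\phi_v)_\omega^2$.

For a vertex $l$ with $G(l)>0$, the expected fraction of its edges counted by $\mathrm{val}_R$ is then at least

$$
\mathbb E_{i:\,l_i=l}\ (\bar H\phi_{v_i})^2_{\pi_i(\sigma_l)}\ \ge\ (M\phi)^2_{(l,\sigma_l)}=G(l)^2.
$$

Hence $\mathbb E_i\,G(l_i)^2\le\mathrm{val}(R)$, and (7) follows from the Cauchy–Schwarz inequality.

**Step 2: Part (i).** Let $z=z^R+(2-\delta-\theta)\mathbf 1_y$, $p\in\{1,2\}$ and $\xi\in\mathcal D_{p,2}$. Then $\xi=(M\phi,0,0)$ for some $\phi$ with $\|\phi\|_\infty\le1$, and $|(M\phi)_j|\le1$ for all $j$. At a sample $\widehat e$, the $j$-th affine piece of $\ell(z+\theta\xi+\theta\widehat e)$ equals

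$$
-2-\tfrac\delta2-\theta+2\cdot\mathbf 1_R(j)+\theta(M\phi)_j+\theta\,\widehat e_j .
$$

There are three cases:

- If $j\notin R$, it is at most $-2-\frac\delta2+\theta\le-\frac\delta2$.
- If $j\in R$ and $\widehat e_j\le0$, it is at most $-\frac\delta2$.
- If $j\in R$ and $\widehat e_j=1$, then $\widehat e$ is the positive sample of an edge $i$ with $j\in\{l_i\}\times\Sigma$, and it is at most $-\frac\delta2+2G(l_i)$.

Define

$$
f(e):=\max\{0,\ \ell(z+\theta\xi+\theta e)+\tfrac\delta2\}.
$$

Half of the samples are positive, so the empirical mean of $f$ is at most $\mathbb E_i\,G(l_i)$. By (7), this is at most $\gamma\delta/4$.

Next, $\|a_j\|_2=1$ and $\|A^\top a_j\|_2^2\le2$, so $\|\mathbf D_{p-1}^\top a_j\|_2\le\sqrt3$. Since $\mathbf D_{p-1}\mathbf D_{p-1}^\dagger=I$,

$$
|a_j^\top(e-e')|\le\sqrt3\,\|\mathbf D_{p-1}^\dagger(e-e')\|_2 .
$$

As $\theta\sqrt3\le4$, the function $f$ is $4$-Lipschitz for the transportation cost. Its mean under any $\mathbb Q\in\mathbb B_p$ is therefore at most $\gamma\delta/4+4\varepsilon\le\gamma\delta/2$. Choosing $\tau=-\delta/2$ in (1) gives $\rho_p[\ell(z+\theta\xi+\theta e)]\le0$.

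**Step 3: Part (ii).** Let $\phi_v$ be row $\omega_v$ of $H$. Then $\bar H\phi_v$ is the unit vector of $\omega_v$, and consistency gives $(M\phi)_{(l,\sigma_l)}=1$ for every $l$. Moreover, $\xi=(M\phi,0,0)\in\mathcal D_{1,2}$.

Let $z\in\mathcal Z_{1,2}(1)$ have first block $y$. The empirical distribution belongs to $\mathbb B_1$, and the positive samples form an event of probability $1/2\ge\gamma$. At the positive sample of edge $i$, we bound $\ell$ from below by its piece $(l_i,\sigma_{l_i})$. This gives

$$
0\ \ge\ \rho_1[\ell(z+\xi+e)]\ \ge\ \mathbb E_i\big[y_{(l_i,\sigma_{l_i})}+1+1-4\big]=-2\,\psi_{\boldsymbol\sigma}(z).
$$

For a consistent labeling, $\mathrm{val}_R$ is the fraction of edges with $(l_i,\sigma_{l_i})\in R$. The formula for $\psi_{\boldsymbol\sigma}(z^R)$ follows. ∎

### C. Proof of Theorem 3

We use the notation and the results (B1)–(B4) of Appendix E. Asymptotic statements are for $m\to\infty$, with $\gamma$ and $\delta$ fixed.

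**Step 1: A function on the cube.** Take the system of $T\le C_0m$ equations from (B1), and let $\Phi:\{0,1\}^m\to[0,\frac23]$ be the fraction of satisfied equations.

Consider the following two-player game. An equation and one of its three variables are drawn uniformly. The first player receives the equation and returns three bits. The second receives the variable and returns one bit. They win if the three bits satisfy the equation and agree with the second player's bit.

The second player's strategy is an assignment, and it violates at least a third of the equations. On each of these, the players lose with probability at least $1/3$. The value is thus at most $8/9$. By (B2), there is $r\ge1$, depending only on $\gamma$ and $\delta$, for which the $r$-fold parallel repetition has value at most $(\gamma\delta/4)^2$. Define

$$
f:=1-\tfrac\delta4-\Phi^r .
$$

Then $\frac1{12}\le f\le1-\frac\delta4$ and $\deg f\le3r$.

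Let $I_t$ be the indicator that equation $t$ is violated. It has degree three and $I_t=I_t^2$, so $\widetilde{\mathbb E}I_t\ge0$. Since $\widetilde{\mathbb E}\Phi=1$, it follows that $\widetilde{\mathbb E}I_t^2=0$ for every $t$. By the Cauchy–Schwarz inequality, $\widetilde{\mathbb E}[I_t\,\varphi]=0$ whenever $\deg\varphi\le\Delta/2$. Writing

$$
1-\Phi^r=(\mathbb E_tI_t)(1+\Phi+\dots+\Phi^{r-1}),
$$

we conclude that, for large $m$,

$$
\widetilde{\mathbb E}f=-\delta/4.\tag{8}
$$

**Step 2: The plant.** Let $\beta\ge2$ be a power of two. Define a projection game by

$$
L=[1:T]^r,\qquad V=[1:m]^r,\qquad \Sigma=[1:\beta]^{3r},\qquad \Omega=[1:\beta]^r .
$$

A vertex of $L$ is a tuple of $r$ equations. Its label assigns a pointer in $[1:\beta]$ to each of the $3r$ variable occurrences. An edge selects one variable in each of these equations and leads to the resulting tuple of variables. Its projection keeps the $r$ selected pointers. The associated plant (6) satisfies

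$$
n=2(3T)^r\le 2J\le d=2T^r\beta^{3r}+m^r\beta^r.\tag{9}
$$

Let $\chi=(\chi_1,\dots,\chi_m)$ be any collection of tables $\chi_a:[1:\beta]\to\{0,1\}$. A pointer attached to variable $a$ is decoded into a bit by applying $\chi_a$. Let $R_\chi$ consist of the pairs $(l,\sigma)$ whose decoded bits satisfy all $r$ equations of $l$.

Decoding turns any labeling into a strategy for the repeated game of Step 1. This strategy wins on every edge counted by $\mathrm{val}_{R_\chi}$. Hence $\mathrm{val}(R_\chi)\le(\gamma\delta/4)^2$, and Proposition 2(i) gives $z^{R_\chi}\in\mathcal Z_2(2-\delta)$ for every $\chi$.

**Step 3: The slack matrix.** Given $s\in[1:\beta]^m$, attach the pointer $s_a$ to every occurrence of variable $a$. This labeling is consistent, and its value for $R_\chi$ is $\Phi(\chi(s))^r$. Let $\psi_s$ be the corresponding function from Proposition 2(ii).

If $\mathcal S$ is a $(2-\delta)$-approximation at step $2$, then every $z^{R_\chi}$ lies in $\mathcal S$, every $\psi_s$ is nonnegative on $\mathcal S$, and

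$$
\psi_s(z^{R_\chi})=f(\chi(s))=P_{f,\beta}(s,\chi).
$$

Lemma 5 therefore applies to $P_{f,\beta}$.

**Step 4: Elementary formulations.** Let $\beta$ be the smallest power of two that is at least $m^{C_1}$. By (9), $d\le m^{O(r)}$. Set

$$
f':=\frac{f+\delta/8}{\mathbb E[f+\delta/8]}.
$$

The denominator lies in $(0,1]$. By (8), $\widetilde{\mathbb E}[f'+1/m]<0$ as soon as $m>8/\delta$.

A nonnegative function of at most $\Delta/2$ variables is the square of a function of degree at most $\Delta/2$, so its pseudo-expectation is nonnegative. Therefore $\deg_+(f'+1/m)>\Delta/2\ge\alpha m/2$. By (B3), for large $m$,

$$
\mathrm{rank}_+P_{f+\delta/8,\,\beta}=\mathrm{rank}_+P_{f',\beta}\ \ge\ \beta^{\,c_1(\alpha m/2-24r)}\ \ge\ 2^m .
$$

If $\mathcal S$ has an elementary formulation of size $\kappa$, then Lemma 5(ii) gives $729(\kappa+1)^4(8/\delta)^3\ge2^m$. Thus $\kappa\ge2^{m/5}$ for large $m$. Since $d\le m^{O(r)}$, this proves (i).

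**Step 5: Semidefinite formulations.** Let $\beta=8^m$. By (9), $d\le2^{10rm}$ for large $m$. For $\mathcal I\subseteq[1:m]$, let $\varphi_{\mathcal I}$ be the $\pm1$-valued parity of the bits in $\mathcal I$, and define

$$
D:=\sum_{|\mathcal I|\le\Delta}\widetilde{\mathbb E}[\varphi_{\mathcal I}]\,\varphi_{\mathcal I}.
$$

Then $\mathbb E[D\varphi]=\widetilde{\mathbb E}\varphi$ whenever $\deg\varphi\le\Delta$. Each $\varphi_{\mathcal I}$ in the sum is a product of two parities of degree at most $\Delta/2$. The Cauchy–Schwarz inequality thus gives $|\widetilde{\mathbb E}\varphi_{\mathcal I}|\le1$, and so $\|D\|_\infty\le2^m$.

By (8), we may apply (B4) with $\eta=\delta/8$. For large $m$, its first bracket is at least $2^m$, and the remaining factors have product at least $2^{-2m}$. Together with Lemma 5(i), this shows that a semidefinite formulation of size $\kappa$ satisfies

$$
\kappa+1\ \ge\ 2^{m\Delta/4-2m}\ \ge\ 2^{\alpha m^2/5}.
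$$

Since $m\ge(\log_2d)/(10r)$, this proves (ii). ∎

### D. Proof of Theorem 4

Apply (B5), with $\eta=(\gamma\delta/4)^2$, to a 3-CNF formula with $m$ clauses. Construct the plant (6) of the resulting game, and let $R=L\times\Sigma$. This takes polynomial time, and $d\le m^{1+o(1)}$.

If the formula is satisfiable, the game has a consistent labeling. Proposition 2(ii) gives $\psi_{\boldsymbol\sigma}(z^R)=-\delta/4<0$. Hence $z^R\notin\mathcal Z_{1,2}(1)$, and the algorithm rejects.

If the formula is unsatisfiable, Proposition 2(i) gives $z^R\in\mathcal Z_2(2-\delta)$, and the algorithm accepts.

The algorithm therefore decides satisfiability. It does so in polynomial time in case (i), and in time $2^{o(m)}$ in case (ii). ∎

### E. Technical Background Results

The *nonnegative rank* $\mathrm{rank}_+P$ is the smallest number of nonnegative rank-one matrices that sum to $P$. The *semidefinite rank* $\mathrm{rank}_{\rm psd}P$ is the smallest order of positive semidefinite matrices $Y_s,X_\chi$ with $P(s,\chi)=\mathrm{tr}(Y_sX_\chi)$.

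The degree of a function on $\{0,1\}^m$ is that of its multilinear polynomial. For $f\ge0$, $\deg_+f$ is the smallest $k$ such that $f$ is a sum of nonnegative functions of at most $k$ variables each. For even $\Delta$, a *pseudo-expectation of degree $\Delta$* is a linear functional $\widetilde{\mathbb E}$ on functions of degree at most $\Delta$ such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}\varphi^2\ge0$ whenever $\deg\varphi\le\Delta/2$.

The matrix $P_{f,\beta}$ has rows indexed by $s\in[1:\beta]^m$ and columns indexed by tuples $\chi$ of tables $\chi_a:[1:\beta]\to\{0,1\}$. Its entries are $f(\chi(s))$, where $\chi(s):=(\chi_1(s_1),\dots,\chi_m(s_m))$.

We use the following published results.

**(B1)** [15], [16]. There are $\alpha,C_0>0$ such that, for all large $m$, some system of at most $C_0m$ linear equations modulo two in $m$ variables, each involving three distinct variables, has the following properties. The fraction $\Phi$ of satisfied equations never exceeds $2/3$. Moreover, $\widetilde{\mathbb E}\Phi=1$ for a pseudo-expectation of even degree $\Delta\in[\alpha m,m]$.

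**(B2)** [13]. If a two-player one-round game has value at most $8/9$ and at most eight answers per player, then its $r$-fold parallel repetition has value at most $2^{-c_0r}$, for an absolute constant $c_0>0$.

**(B3)** [17, Theorem 1.7]. There are $c_1,C_1>0$ such that, if $f\ge0$, $\mathbb Ef=1$, and $\beta\ge m^{C_1}$ is a power of two, then

$$
\mathrm{rank}_+P_{f,\beta}\ \ge\ \beta^{\,c_1(\deg_+(f+1/m)-8\deg f)}.
$$

The result is stated there for the columns in which each $\chi_a$ is a section of a modified inner-product function. Adding columns cannot decrease the rank.

**(B4)** [18, Theorem 3.8]. Let $f:\{0,1\}^m\to[0,1]$, $\eta\in(0,1]$ and $\beta\ge2m$. Suppose that $\varphi\mapsto\mathbb E[D\varphi]$ is a pseudo-expectation of degree $\Delta$ and that $\mathbb E[Df]<-\eta$. Then, for an absolute constant $c_2>0$,

$$
\mathrm{rank}_{\rm psd}P_{f,\beta}\ \ge\ \left(\frac{c_2\,\eta\,\beta}{\Delta m^2\|D\|_\infty\log\beta}\right)^{\Delta/4}\left(\frac{\eta}{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbb Ef}.
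$$

The result is stated there for the submatrix with $s_1<\dots<s_m$ and $\chi_1=\dots=\chi_m$.

**(B5)** [14]. For every fixed $\eta>0$, a polynomial-time reduction maps 3-CNF formulas with $m$ clauses to projection games with at most $m^{1+o(1)}$ vertices and edges, and with label sets whose size depends only on $\eta$. Satisfiable formulas give $\mathrm{val}(L\times\Sigma)=1$, and unsatisfiable ones give $\mathrm{val}(L\times\Sigma)\le\eta$. Adding unused labels to make $|\Omega|$ a power of two does not change the value.

The last lemma is a version of the factorization theorem of [21], [22]. Part (ii) combines it with a polyhedral approximation in the spirit of [23].

**Lemma 5.** *Let $z_\chi\in\mathcal S$ be finitely many points, and let $\psi_s$ be finitely many affine functions that are nonnegative on $\mathcal S$. Suppose that $P(s,\chi):=\psi_s(z_\chi)\le1$ for all $s,\chi$.*

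*(i) If $\mathcal S$ has a semidefinite formulation of size $\kappa$, then $\mathrm{rank}_{\rm psd}P\le\kappa+1$.*

*(ii) If $\mathcal S$ has an elementary formulation of size $\kappa$, then for every $\eta\in(0,1]$,*

$$
\mathrm{rank}_+(P+\eta\mathbf 1\mathbf 1^\top)\le729(\kappa+1)^4/\eta^3 .
$$

*Proof.* Let $\mathcal F$ be the smallest face of $\mathcal K$ that contains $\mathcal A(z,\zeta)$ for all feasible $(z,\zeta)$. Replace $\mathcal K$ by $\mathcal F$, and add the equalities $\mathcal A(z,\zeta)\in\mathrm{span}\,\mathcal F$. The feasible set is unchanged, and some feasible point is now mapped into the relative interior of $\mathcal F$.

Conic duality then provides $\mu_s\ge0$ and $Y_s$, in the dual cone of $\mathcal F$ within its span, such that $\psi_s(z)=\mu_s+\langle Y_s,\mathcal A(z,\zeta)\rangle$ at all feasible points. Choosing a feasible $\zeta_\chi$ for each $z_\chi$, we obtain

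$$
P(s,\chi)=\mu_s+\langle Y_s,X_\chi\rangle,\qquad X_\chi:=\mathcal A(z_\chi,\zeta_\chi)\in\mathcal F.
$$

A face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order. The term $\mu_s$ needs one more diagonal entry, which proves (i).

A face of a product of cones is a product of faces. In case (ii), $P$ is therefore a sum of $\kappa+1$ matrices of rank at most three with entries in $[0,1]$. Let $P'$ be one of them, and set $\eta'=\eta/(\kappa+1)$.

Equip the row space of $P'$ with the maximum norm, and choose an Auerbach basis. This is a basis of unit vectors in which every vector of norm at most one has coordinates in $[-1,1]$. In these coordinates, take the grid of mesh $\eta'/3$. Each row of $P'$ is a convex combination of the vertices of a cell containing it. These vertices are within $\eta'$ of the row in the maximum norm, so they become nonnegative when $\eta'\mathbf 1$ is added.

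At most $(6/\eta'+3)^3\le(9/\eta')^3$ vertices occur in total. Hence $\mathrm{rank}_+(P'+\eta'\mathbf 1\mathbf 1^\top)\le(9/\eta')^3$, and summing over the $\kappa+1$ matrices proves (ii). ∎
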